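# Information Measures for Nearly Periodic Renewal Spike Trains: Resonances, Scaling, and Universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information measures of a regularly firing neuron have been calculated in the limit where the time bin shrinks before the noise does. We ask what happens when the jitter is smaller than the bin. We treat renewal spike trains whose mean interval is at least one bin and whose standardized intervals have uniformly bounded density and third absolute moment. These include gamma neurons and suprathreshold perfect, leaky, and quadratic integrate-and-fire neurons at weak noise. Uniformly over this regime, we determine the excess entropy up to an additive constant and the entropy rate up to a constant factor. Both are governed by rational approximations to the ratio $\alpha$ of mean interval to bin size. For almost every fixed $\alpha$, as the coefficient of variation $C_V$ vanishes, the entropy rate is $C_V^{2/3+o(1)}$ and the excess entropy is $(\frac23+o(1))\log(1/C_V)$. For rational $\alpha$, the first is of order $C_V$ and the second stays bounded. When $\alpha\ge4$, asymptotically all generated information is bound information. Finally, whenever a planar lattice built from $\alpha$ and the jitter converges in the weak-noise limit, the rescaled measures converge to continuous functions of the limiting lattice. These functions are the same for every neuron in the class.

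## I. Introduction

Informational analyses of a spike train usually begin by counting spikes in time bins [1, 2]. The bin edges are the ticks of a clock. Some neurons are excellent clocks themselves: pacemakers in weakly electric fish reach submicrosecond jitter [3]. The binned record of such a neuron reflects how two clocks beat against each other.

Marzen, DeWeese, and Crutchfield [4] derived the information measures of renewal neurons for infinitesimal bins; see also Ref. [5]. They argued that, as $C_V\to0$, the excess entropy grows as $\log(1/C_V)$ and the bound information rate as $1/C_V^2$. They observed that the second limit is singular, since a noiseless neuron generates no information. Their simulations also suggested that several integrate-and-fire models share one dependence on $C_V$, while gamma-distributed intervals behave differently. At finite bin size, they approximated the binned train by a discrete renewal process.

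What happens if the noise vanishes first? The renewal approximation cannot say. If the mean interval is not a whole number of bins, that approximation assigns a positive entropy rate even to a noiseless neuron.

We answer the question for the exact binned process. We assume independent intervals, a mean interval of at least one bin, and bounds on the density and third moment of the standardized interval. Once the jitter falls below the bin size, new laws take over, with exponents set by the arithmetic of the ratio of period to bin. The typical exponent is $2/3$. This regime also has a provable universality, and it includes the gamma neurons.

Several lines of work come close. Without noise, the binned train is periodic or Sturmian [6], and a periodic sequence's excess entropy is the logarithm of its period [7]. Crutchfield and Packard studied the noise scaling of symbolic entropies for chaotic maps [8]. Marco and Neuhoff bounded the entropy rate of finely sampled, quantized Gaussian processes by a one-step conditional entropy [9]. The nearest model is the sampled ring oscillator of hardware random number generation, for which there are large-jitter estimates [10], numerical methods, and frequency-independent estimates [11]. We know of no matching small-jitter bounds or scaling limit in these settings. Diophantine effects on mixing were found for a card shuffle by Angel, Peres, and Wilson [12]. We take the encoding of a rotation as a lattice from work on the three-gap theorem [13].

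Section II fixes notation. Section III gives the uniform laws and their exponents, Sec. IV gives the scaling limit, and Sec. V discusses consequences. The appendices contain the proofs.

## II. Background

Let $X_j$ be the number of spikes in the $j$th bin of width $\Delta t$. Write $X_{:0}$ for the past and $X_{0:}$ for the remainder. We use the following measures [7, 14], in nats.

- The *entropy rate* $h_\mu=H[X_0|X_{:0}]$ is the information generated per bin.
- The *excess entropy* $\mathbf E=I[X_{:0};X_{0:}]$ is the information that the past supplies about the future.
- The *ephemeral information* $r_\mu=H[X_0|X_{:0},X_{1:}]$ is the part of $h_\mu$ that leaves no trace in the future.
- The *bound information* $b_\mu=h_\mu-r_\mu$ is the part that does.

The spike train is a stationary renewal process with firing rate $\mu$ and interspike interval (ISI) coefficient of variation $C_V>0$. Define:

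$$
\alpha=\frac1{\mu\Delta t},\qquad \sigma=\alpha C_V,\qquad \epsilon=\sigma^{2/3},\qquad h=\alpha h_\mu. \tag{1}
$$

Thus $h$ is the entropy per spike. Measured in bins, an ISI is $\tau=\alpha+\sigma\xi$, where $\xi$ has mean zero and variance one.

Call the neuron *$M$-regular* if $\xi$ has a density bounded by $M$ and $\langle|\xi|^3\rangle\le M$. Appendix D verifies this, with $M$ independent of the noise level, for the four model families of Ref. [4] in their weak-noise, tonically firing regime.

Unless stated otherwise, the positive constants $c$ and $C$, and those implicit in $O(1)$, depend only on $M$. We write $x\asymp y$ for $cy\le x\le Cy$.

## III. Finite Time Resolution

A rough argument suggests the exponent. Successive spikes meet the bin edges at different phases, as on a vernier. If these phases are evenly spread, $n$ spikes locate the neuron's phase to within $1/n$ of a bin. Meanwhile, the phase diffuses by $\sigma\sqrt n$. The two scales agree at $n=1/\epsilon$. An observer should therefore know the phase to within $\epsilon$ and learn about one bit every $1/\epsilon$ spikes.

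The phases are not evenly spread when $\alpha$ is close to a simple fraction. For $\sigma\le1$, call a reduced fraction $p/q$ a *resonance* if:

$$
1\le q\le1/\epsilon\qquad\text{and}\qquad \delta:=|q\alpha-p|\le\epsilon. \tag{2}
$$

Dirichlet's approximation theorem guarantees that a resonance exists.

**Theorem 1.** *Consider an $M$-regular neuron with $\alpha\ge1$ and $\sigma\le1$. For any resonance $p/q$:*

$$
\mathbf E=\log\alpha+\log\max\Big(q,\frac{\sqrt\delta}{\sigma}\Big)+O(1), \tag{3}
$$

$$
h\asymp\sigma\sqrt q+\delta\log\frac{e\epsilon}{\delta}, \tag{4}
$$

*where the last term is zero if $\delta=0$. If also $\alpha\ge4$, then:*

$$
0\le1-\frac{b_\mu}{h_\mu}\le C\,C_V\log\frac e{C_V}. \tag{5}
$$

The two terms in Eq. (4) have different origins. Near a resonance, the bin edges act as thresholds spaced $1/q$ apart in phase. The first term counts diffusive recrossings of one threshold. The second counts the times at which the detuning $\delta$ carries the phase to a new one.

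For comparison, when the bins resolve the jitter, $1\le\sigma\le\alpha$, App. A gives:

$$
\mathbf E=\log(1/C_V)+O(1),\qquad h=\log\sigma+O(1). \tag{6}
$$

These are the scalings of Ref. [4]. They give way to Eqs. (3) and (4) when the jitter is about one bin.

Theorem 1 also removes the singularity in $b_\mu$. At fixed $\alpha$ we have $b_\mu\le h_\mu\le C\sigma^{2/3}/\alpha$, which tends to the noiseless value zero. Moreover, the information anatomy is reversed. With infinitesimal bins, almost all generated information is ephemeral [4]. By Eq. (5), with fixed $\alpha\ge4$ and vanishing noise, almost all of it is bound.

We can now read off the exponents for every $\alpha\ge1$. The *irrationality exponent* $\nu\in[2,\infty]$ of an irrational $\alpha$ is the supremum of those $s$ for which $|q\alpha-p|<q^{1-s}$ has infinitely many solutions. It equals $2$ for almost every $\alpha$.

**Corollary 1.** *Fix $\alpha\ge1$ and $M$, choose an $M$-regular neuron for each small $\sigma$, and let $\sigma\to0$.*

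*(a) If $\alpha=p/q$ in lowest terms, then $\mathbf E=\log p+O(1)$ and $h\asymp\sigma\sqrt q$ once $\sigma\le q^{-3/2}$.*

*(b) If $\alpha$ is irrational, then:*

$$
\liminf\frac{\mathbf E}{\log(1/\sigma)}=\frac2{\nu+1},\qquad \limsup\frac{\mathbf E}{\log(1/\sigma)}=\frac23,
$$

$$
\liminf\frac{\log h}{\log\sigma}=\frac23,\qquad \limsup\frac{\log h}{\log\sigma}=1-\frac1{2\nu-1}.
$$

*(c) The ratio $h/\sigma^{2/3}$ stays bounded away from zero if and only if $\alpha$ is badly approximable, meaning that $\inf_{q\ge1,\,p}q|q\alpha-p|>0$.*

For almost every $\alpha$, both exponents equal $2/3$. Yet almost no $\alpha$ is badly approximable, so the prefactor typically keeps fluctuating. We describe those fluctuations next.

## IV. Weak-Noise Universality

Plot the deviation of the $k$th spike time from $k\alpha$ against $k$. The bin edges become the points $(k,m-k\alpha)$, and binning records which of them lie below the plotted path. Rescaling both axes turns the path into Brownian motion and the bin edges into the lattice:

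$$
\Lambda_{\alpha,\sigma}=\Big\{\Big(k\epsilon,\frac{m-k\alpha}{\epsilon}\Big):k,m\in\mathbb Z\Big\}. \tag{7}
$$

Its cells have unit area. The exponent $2/3$ is the one for which Brownian rescaling preserves area.

This suggests a limiting experiment. Let $\Lambda$ be a unit-area lattice, let $z$ be uniform on $\mathbb R^2/\Lambda$, and let $B$ be an independent two-sided Brownian motion with $B(0)=0$. For an interval $J$, the *pattern* $\omega_J(B)$ lists the bits $1\{B(x)\ge y\}$ over all $(x,y)\in\Lambda+z$ with $x\in J$. With $B'$ another independent Brownian motion, put:

$$
v_J=\int_{\mathbb R}\Pr\big(\omega_J(y+B')=\omega_J(B)\,\big|\,B,z\big)\,dy.
$$

Then define:

$$
\mathcal H(\Lambda)=\lim_{T\to\infty}\frac1T H[\omega_{[0,T]}(B)\,|\,z], \tag{8}
$$

$$
\mathcal E(\Lambda)=\lim_{T\to\infty}\big\langle\log v_{[-T,T]}-2\log v_{[0,T]}\big\rangle. \tag{9}
$$

Neither definition involves the ISI distribution. We say that lattices converge if suitably chosen bases converge.

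**Theorem 2.** *The limits (8) and (9) exist, are finite, and are continuous in $\Lambda$. Fix $M$. Along any sequence of $M$-regular neurons with $\alpha\ge1$, $\sigma\to0$, and $\Lambda_{\alpha,\sigma}\to\Lambda$:*

$$
\frac h{\sigma^{2/3}}\to\mathcal H(\Lambda),\qquad \mathbf E-\log\frac\alpha{\sigma^{2/3}}\to\mathcal E(\Lambda). \tag{10}
$$

*Neither function is constant. Indeed, if $\Lambda$ has a primitive vector $(x,y)$ with $|x|,|y|<1$, then:*

$$
\mathcal H(\Lambda)\asymp\sqrt{|x|}+|y|\log\frac e{|y|},\qquad \mathcal E(\Lambda)=\log\max\big(|x|,\sqrt{|y|}\big)+O(1). \tag{11}
$$

By Eq. (5), the bound information per spike has the same scaling function $\mathcal H$ when $\alpha\ge4$.

Lowering the noise at fixed $\alpha$ contracts the lattice along one axis and stretches it along the other. This is the geodesic flow of the modular surface, and the rescaled information measures are observables along it.

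**Corollary 2.** *Fix $M$ and let $\sigma\to0$ through $M$-regular neurons.*

*(a) If $\alpha$ is drawn from a fixed probability density on $[1,\infty)$, the two quantities in Eq. (10) converge jointly in distribution to $(\mathcal H(\Lambda),\mathcal E(\Lambda))$. Here $\Lambda$ follows the $SL_2(\mathbb R)$-invariant probability measure on unit-area lattices.*

*(b) If $\alpha\ge1$ is a fixed quadratic irrational, each quantity differs by $o(1)$ from a continuous periodic function of $\log\sigma$, possibly a constant.*

The limit law in (a) depends on neither the spiking mechanism nor the density of $\alpha$.

## V. Conclusions

For the renewal neurons considered here, the limits of fine resolution and weak noise do not commute. When the jitter is below the bin size, the information measures depend strongly on how the period fits the bins. In the scaling limit they lose all dependence on the shape of the ISI distribution. This matters for the model selection proposed in Ref. [4]: in that limit, the measures cannot separate gamma neurons from integrate-and-fire neurons with the same rate and $C_V$.

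The results also apply to sampled oscillators. The bounds behind Eq. (4) never use positivity of the intervals, so they hold for the increments of a quantized Gaussian random walk with drift. The output bits of the unbiased ring-oscillator model [10, 11] are the parities of such a walk. At a fixed rational frequency, their entropy rate is therefore $O(\sigma)$. The frequency-independent lower bound proposed in Eq. (17) of Ref. [11] is of order $\sigma\log(1/\sigma)$, so it fails there at sufficiently small jitter.

We have no closed form for $\mathcal H$ or $\mathcal E$, and we have not treated the statistical complexity. Correlated intervals are another natural direction, since anomalous phase diffusion should change the exponent.

## Appendix A: Locating a Spike

Let $S_k=\xi_1+\dots+\xi_k$. We use three standard facts.

**(F1)** Doob's inequality gives $\|\max_{j\le k}|S_j|\|_2\le2\sqrt k$. Donsker's theorem holds along any sequence of $M$-regular laws, since their third moments are bounded.

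**(F2)** A sum of $k$ independent variables, each with density at most $M$, has density at most $M\sqrt{2/k}$. This follows from theorems of Rogozin and Ball; see Ref. [15], Prop. 5.2 and the remark after it.

**(F3)** The density of $S_k/\sqrt k$ is uniformly within $C/\sqrt k$ of the standard normal density [15, Thm. 1.1].

Write $t_k$ for the spike times in bins, so that $t_k=t_0+k\alpha+\sigma S_k$ for $k\ge0$. Put $Y_k=\lfloor t_k\rfloor$ and:

$$
F_n=(Y_0,\dots,Y_n),\qquad F=(Y_k)_{k\ge0},\qquad P=(Y_k)_{k<0}.
$$

We need two ensembles.

In the *time ensemble*, the train is stationary and $t_{-1}<0\le t_0$. The pair $(-t_{-1},t_0)$ has density $\phi(x+y)/\alpha$, where $\phi$ is the ISI density. Here $\mathbf E=I[P;F]$, and we set $a=\alpha$.

In the *spike ensemble*, $t_0$ is uniform on $[0,1)$ and all ISIs are independent of it and of each other. We set $a=1$. The entropy rate of $Y_k-Y_{k-1}$ is $h$. To see this, list spikes and bin edges in temporal order as a binary sequence. Up to an added $1$, the bin counts and these differences are its two return-time processes. By Abramov's formula [16], their entropy rates are inversely proportional to the frequencies of the two symbols.

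In both ensembles, $P$ and $F$ are independent given $t_0$. Since $C_V\le1$, the variable $t_0$ has mean at most $a$. Its density is nonincreasing on $[0,\infty)$ and at most $1/a$. Comparing a sum with an integral shows that $jt_0$ modulo $1$ has density at most $2$ for every integer $j\ge1$.

Fix a resonance, and put $Q=\max(q,\sqrt\delta/\sigma)$ and $n_0=(\sigma Q)^{-2}$. Equation (2) gives:

$$
\delta\le\epsilon,\qquad\sigma\sqrt q\le\epsilon,\qquad q\le Q\le1/\epsilon\le n_0. \tag{A1}
$$

We also use the slowly moving phase:

$$
Z_k=t_k-kp/q=t_0+\sigma S_k\pm k\delta/q.
$$

Note that $\lfloor qZ_k\rfloor$ determines $Y_k$. The next two lemmas show that the bins locate a spike to within $1/Q$ and no better.

**Lemma 1.** *Let $\hat t=\max_{0\le k\le3n_0}(Y_k-k\alpha)$ and $D=\max_{0\le k\le3n_0}|t_k-t_0-k\alpha|$. For every realization, $|\hat t-t_0|\le D+2/Q$. Consequently, $\langle|\hat t-t_0|\rangle\le6/Q$.*

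*Proof.* We first show that the numbers $m-k\alpha$, with $m\in\mathbb Z$ and $0\le k\le3n_0$, have gaps at most $2/Q$. Those with $k<q$ are the multiples of $1/q$, each displaced in the same direction by at most $\delta\le1/q$. Their gaps are at most $2/q$, which suffices if $Q=q$.

Otherwise $n_0=1/\delta$. Replacing $(k,m)$ by $(k+iq,m+ip)$ moves a point by $i\delta$ in a fixed direction. Taking $0\le i\le2/(q\delta)$ reduces the gaps to at most $\delta\le1/Q$, using indices at most $q+2/\delta\le3n_0$.

So some $m-k\alpha$ lies in $[t_0-D-2/Q,\,t_0-D]$. For this pair $Y_k\ge m$, and hence $\hat t\ge t_0-D-2/Q$. Clearly $\hat t\le t_0+D$. Finally, (F1) gives $\langle D\rangle\le2\sqrt3/Q$. ∎

**Lemma 2.** *Let $n\ge3n_0$, and let $O$ be $F_n$, $(F_n,t_n)$, or $F$. Let $f_O$ be the conditional density of $t_0$ given $O$, evaluated at the true $t_0$. In either ensemble, $\langle(f_O/Q)^{\pm1/16}\rangle\le C$.*

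*Proof.* Since $O$ determines $\hat t$:

$$
\Pr(f_O\le xQ)\le\Pr(|t_0-\hat t|>K/Q)+2Kx\le6/K+2Kx.
$$

Taking $K=x^{-1/2}$ bounds the negative moment.

For the positive moment, let $\kappa$ be the first $k$ with $\lfloor qZ_k\rfloor\ne\lfloor qZ_0\rfloor$. For $m\le n_0$:

$$
\Big\langle q\max_{k\le m}|Z_k-Z_0|\Big\rangle\le2q\sigma\sqrt m+m\delta\le3\sqrt{m/n_0}. \tag{A2}
$$

This displacement is independent of $qt_0$ modulo $1$, whose density is at most $2$. Hence $\Pr(\kappa\le m)\le12\sqrt{m/n_0}$.

Let $m_*$ be the largest power of two not exceeding $\min(\kappa,n_0)$. Put $d=\lfloor qZ_{m_*}\rfloor-\lfloor qZ_0\rfloor$ and:

$$
\Omega=\big(m_*,\,d,\,Z_{m_*},\,(\xi_{m_*+i})_{i\ge1}\big).
$$

This variable determines $t_k$ for $k\ge m_*$ and $\lfloor qZ_k\rfloor$ for $k<m_*$. It therefore determines $O$. Since $\langle f_O^{1/16}\rangle=\langle\int f(x|O)^{17/16}dx\rangle$, Jensen's inequality reduces the claim to the case $O=\Omega$.

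Take densities with respect to counting measure for $m_*$ and $d$, Lebesgue measure for $t_0$ and $Z_{m_*}$, and the i.i.d. law for the remaining increments. On the event that $(m_*,d)$ takes a given value with $m_*=m$, the joint law is dominated by that of $(t_0,Z_m,(\xi_{m+i})_i)$. By (F2), the joint density is at most $CQ\sqrt{n_0/m}\,/a$.

Let $g$ be the density of $\Omega$, and define:

$$
\pi(m,d,z)=c\,\frac m{n_0}\,(1+|d|)^{-2}\,\frac1a\Big(1+\frac{|z|}a\Big)^{-2}.
$$

For small $c$, this has total mass at most one over dyadic $m\le n_0$, integer $d$, and real $z$. Thus $R=\pi(m_*,d,Z_{m_*})/g(\Omega)$ has mean at most one, and:

$$
f_\Omega/Q\le C\,(n_0/m_*)^{3/2}\,(1+|d|)^2\,(1+|Z_{m_*}|/a)^2\,R.
$$

We have $\Pr(n_0/m_*>x)\le C/\sqrt x$. Equation (A2) gives $\langle|d|\rangle\le4$ and $\langle|Z_{m_*}|\rangle\le4a$. Each of the four random factors therefore has a bounded moment of order $1/4$. Hölder's inequality completes the proof. ∎

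**Proof of Eq. (3).** We show that, in both ensembles:

$$
\log(aQ)-C\le I[P;F]\le I[t_0;F]\le\log(aQ)+C. \tag{A3}
$$

The middle inequality is data processing. The differential entropy of $t_0$ is at most $\log(ea)$, and Lemma 2 gives $\langle\log f_F\rangle\le\log Q+C$. This proves the last inequality.

For the first, note that $P$ also locates $t_0$ with mean error at most $C/Q$. In the spike ensemble, apply Lemma 1 in reversed time. In the time ensemble, the reversed lemma locates $t_{-1}$, and:

$$
\langle|t_0-t_{-1}-\alpha|\rangle=\langle\tau|\tau-\alpha|\rangle/\alpha\le2\sigma\le2/Q.
$$

An integer variable of bounded mean absolute value has bounded entropy. So $G=\lfloor Qt_0\rfloor$ satisfies $H[G|P]+H[G|F]\le C$, while $H[G]\ge\log(aQ)$. Now use $I[P;F]\ge H[G]-H[G|P]-H[G|F]$. ∎

In the spike ensemble, $nh=H[F_n|P]=H[F_n|t_0]+I[t_0;F_n|P]$. The last term is at most $I[t_0;F|P]=I[t_0;F]-I[P;F]$. Equation (A3) therefore gives, for every $n\ge1$:

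$$
H[F_n|t_0]\le nh\le H[F_n|t_0]+C. \tag{A4}
$$

Conditioning on a hidden initial state goes back to Birch [17]. What we need is that the error $C$ is independent of $\alpha$ and $\sigma$.

**Proof of Eq. (6).** The density of $(-t_{-1},t_0)$ in the time ensemble is at most $M/(\alpha\sigma)$. Thus $\mathbf E\le I[t_{-1};t_0]\le2\log(e\alpha)-\log(\alpha\sigma/M)$. For the lower bound, repeat the preceding argument with $Q=1/\sigma$ and $\hat t=Y_0$. In the spike ensemble, $\log(\sigma/M)\le H[Y_1|t_0]\le h\le H[Y_1]\le\log\sigma+C$. ∎

## Appendix B: Generated and Bound Information

We work in the spike ensemble until the proof of Eq. (5). Let $\eta$ be the right side of Eq. (4). Then $\max(\delta,\sigma\sqrt q)\le\eta\le2\epsilon$.

**Upper bound in Eq. (4).** Put $L=\lceil1/(q\eta)\rceil$ and $n=qL$, so that $1/\eta\le n\le3/\eta$. By Eq. (A4), it suffices to show that $H[F_n|t_0]\le C$.

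For $1\le k\le q$, let $W_i=\sigma S_{k+iq}+i(q\alpha-p)$. Then $Y_{k+iq}\ge m+ip$ exactly when $W_i\ge m-k\alpha-t_0$. Apply subadditivity over $k$ and $m$, and average over the uniform $t_0$:

$$
H[F_n|t_0]\le\sum_{k=1}^q\int_{\mathbb R}H\big[(1\{W_i\ge y\})_{0\le i\le L}\big]\,dy. \tag{B1}
$$

We show that each integral is at most $CL\eta$.

Let $l\ge1$ be the smallest power of two that is at least $(\epsilon/\eta)^{3/2}$. Since $(\epsilon/\eta)^{3/2}\le\sigma\sqrt{qL}/\eta\le\sqrt L$, we have $l\le2L$. Also $\sigma\sqrt n\le\sqrt3\,l\eta$ and $\delta\log(2l)\le C\eta$.

Cover $[0,L]$ by at most $3L/l$ consecutive closed intervals of length $l$, and bisect them repeatedly down to length one. Call an interval *active* if $1\{W_i\ge y\}$ is not constant on it. The bit sequence is determined by:

1. its first bit, and the activity bits of the intervals of length $l$;
2. two bits for each active interval of length at least two, saying which halves are active.

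Consider an interval $I$ of length $l$, and let $y_I$ be the mean of $W$ at its left end. By (F1), $\|\max_{i\in I}|W_i-y_I|\|_2\le l\delta+C\sigma\sqrt n\le Cl\eta$. So $I$ is active with probability at most $C(l\eta)^2/(y-y_I)^2$. A bit that differs from a fixed value with probability $x$ has entropy at most $Cx^{2/3}$. The entropy of the activity bit thus integrates over $y$ to at most $Cl\eta$. The same estimate applies to the first bit. Item 1 costs at most $CL\eta$ in total.

Given item 1, item 2 is a prefix code, so its entropy is bounded by its mean length. For an interval $I$ of length $j$:

$$
\int\Pr(I\text{ active})\,dy=\Big\langle\max_IW-\min_IW\Big\rangle\le j\delta+4\sigma\sqrt{qj}.
$$

The integrated cost of item 2 is therefore at most:

$$
C\sum_{j=2,4,\dots,l}\frac Lj\big(j\delta+4\sigma\sqrt{qj}\big)\le CL\big(\delta\log(2l)+\sigma\sqrt q\big)\le CL\eta.
$$

Equation (B1) now gives $H[F_n|t_0]\le Cn\eta\le C$. ∎

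**Lower bound by the first term.** For $1\le k\le q$, let $I_k$ be an interquartile interval of $\sigma S_k$. It has length at least $c\sigma\sqrt k$ by (F2), and it lies in $[-2\sigma\sqrt k,2\sigma\sqrt k]$ by Chebyshev's inequality.

Count the pairs $(k,m)$ with $m-k\alpha-t_0\in I_k$. The mean count is $\sum_k|I_k|\ge c\sigma q^{3/2}$. The count never exceeds $7$, since the corresponding numbers $m-kp/q$ are distinct multiples of $1/q$ within $2\sigma\sqrt q+\delta\le3/q$ of $t_0$. So such a pair exists with probability at least $c\sigma q^{3/2}$.

When one exists, $\Pr(Y_k\ge m|t_0)\in[\frac14,\frac34]$. Hence $qh\ge H[F_q|t_0]\ge c\sigma q^{3/2}$. ∎

**Lower bound by the second term.** If $\delta\le(\sigma q)^2$, then $\delta\log(e\epsilon/\delta)\le2\sqrt{\epsilon\delta}\le2\sigma\sqrt q$, and we are done.

Otherwise, put $K=\max(64,8eM^2)$, $L=\lceil K/(q\delta)\rceil$, and $n=qL$. Then $K/\delta\le n\le2K/\delta$. Condition on $t_0$. Choose $y=m-kp/q$, with $0\le k<q$, within $1/q$ of the conditional mean of $Z_{2n}$. The bits $1\{Z_{k+iq}\ge y\}$, for $L\le i\le3L$, are functions of $F_{4n}$.

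At $i=L$ and $i=3L$, the means lie on opposite sides of $y$, at distance at least $L\delta-\delta-1/q\ge L\delta/2$. The variances are at most $4\sigma^2n$. The bit therefore changes somewhere, except with probability at most:

$$
\frac{32\sigma^2n}{(L\delta)^2}\le\frac{32\sigma^2q^2}{K\delta}\le\frac12.
$$

A change at a specified step requires $Z_{k+iq}$ to lie in an interval whose length is the size of the next, independent increment. By (F2), this has probability at most:

$$
\frac{\sqrt2M}{\sigma\sqrt n}(\delta+\sigma\sqrt q)\le M\sqrt{\frac{8\delta}{K\epsilon}}\le\sqrt{\frac\delta{e\epsilon}}.
$$

The position of the first change thus has entropy at least $\frac14\log(e\epsilon/\delta)$. Equation (A4), applied at $4n$, gives $h\ge c\,\delta\log(e\epsilon/\delta)$. ∎

**Proof of Eq. (5).** Use the time ensemble. Let $\ell$ be the difference between the indices of the nearest occupied bins on the two sides of bin $0$. Guess $\hat X_0=1\{\ell>3\alpha/2\}$.

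Call an ISI *bad* if $|\tau-\alpha|>\alpha/8$, and let $N$ count the bad ISIs meeting bin $0$. Suppose $N=0$. Then either $X_0=0$ and $\ell<9\alpha/8+1$, or $X_0=1$ and $\ell>7\alpha/4-1$. Since $\alpha\ge4$, the guess is correct. In general $X_0\le N+1$, so $|X_0-\hat X_0|\le2N$. Moreover:

$$
\langle N\rangle=\alpha^{-1}\langle(\tau+1)1\{\tau\text{ bad}\}\rangle\le C\,C_V^2.
$$

The maximum-entropy bound for an integer variable of given mean absolute value yields $r_\mu\le H[X_0-\hat X_0]\le C\,C_V^2\log(e/C_V)$. Equation (4) gives $h_\mu\ge c\sigma/\alpha=c\,C_V$. Dividing proves the claim. ∎

**Proof of Corollary 1.** Part (a) is the case $\delta=0$.

For (b), we always have $Q\le1/\epsilon$ and $\eta\le2\epsilon$. Both bounds are attained up to constants when $\epsilon=1/q$ for a continued-fraction convergent $p/q$. This gives the two limits equal to $2/3$.

For $s>\nu$, we have $\delta\ge c\,q^{1-s}$, with $c$ depending on $\alpha$ and $s$. Minimizing over $q$ gives $Q\ge c\,\sigma^{-2/(s+1)}$ and $\eta\ge c\,\sigma^{(2s-2)/(2s-1)}$. If $\nu=\infty$, use $Q\ge1$ and $\eta\ge\sigma$ instead.

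Conversely, there are convergents with $\delta=q^{1-s}$, where $s\ge2$ and $s\to\nu$. Such a convergent is a resonance at $\sigma=q^{-(s+1)/2}$, where $Q=q$. It is also a resonance at $\sigma=q^{1/2-s}$, where $\delta\le\eta\le2\delta\log(e/\delta)$. These choices attain the other two limits.

For (c), if $q\delta\ge c$ always, then every resonance has $q\epsilon\ge c$, so $\eta\ge\sqrt c\,\epsilon$. If $\alpha$ is irrational and $q\delta\to0$ along a sequence, choose $\epsilon=\sqrt{\delta/q}$. Then $q\epsilon=\delta/\epsilon\to0$, so $\eta/\epsilon\to0$. Part (a) covers rational $\alpha$. ∎

## Appendix C: The Scaling Limit

Fix a sequence as in Theorem 2. Constants may now depend on $\Lambda$, and estimates hold sufficiently far along the sequence. Every translate of $\Lambda_{\alpha,\sigma}$ has at most $C$ points in any unit square. The nonzero lattice vector $(q\epsilon,\pm\delta/\epsilon)$ is bounded away from zero, so $Q\asymp n_0\asymp1/\epsilon$. Put $n=\lfloor T/\epsilon\rfloor$, with $T$ large enough that $n\ge6n_0$.

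### 1. Convergence of the path and the bin edges

Define $w(k\epsilon)=(t_k-t_0-k\alpha)/\epsilon$, interpolated linearly, and $\Gamma=\Lambda_{\alpha,\sigma}-(0,t_0/\epsilon)$. Then $Y_k\ge m$ exactly when $w$ passes on or above the point of $\Gamma$ indexed by $(k,m)$. We claim that, in both ensembles, $(\Gamma,w)$ converges in distribution to $(\Lambda+z,B)$.

The law of $t_0/a$ is within total variation distance $\sigma$ of the uniform law on $[0,1)$. Take the primitive lattice vector $(0,1/\epsilon)$ in the spike ensemble and $(-\epsilon,\alpha/\epsilon)$ in the time ensemble. Together with $(\epsilon/a,0)$, it spans a parallelogram of area one. Any unit-area parallelogram with a primitive lattice vector as a side is a fundamental domain. So, outside an event of probability $\sigma$, we can couple $(0,t_0/\epsilon)$ to within $\epsilon$ of a uniform point on the torus.

The path converges by (F1). It is independent of $t_0$, except for the interval straddling zero in the time ensemble. That interval contributes at most $\sqrt{(1+M)\epsilon}$ to $w$ in $L^2$. This proves the claim.

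When identifying limits, we pass to a subsequence and use a Skorokhod representation in which $(\Gamma,w,t_0/a)$ converges almost surely. The limits found will not depend on the subsequence.

### 2. Entropy rate

Use the spike ensemble. Given $t_0$, the variable $F_n$ is equivalent to the pattern of $w$ on the points of $\Gamma$ with $0<x\le T$. The bit at height $y$ has entropy at most $C(T/y^2)^{2/3}$. Points with $|y|>K$ therefore contribute at most $C_TK^{-1/3}$ in total. The same holds for the Brownian pattern.

The rectangle $[0,T]\times[-K,K]$ contains boundedly many points. Almost surely, its boundary contains none of $\Lambda+z$. By Donsker's theorem, the conditional law of the bits inside it converges. Applying bounded convergence and then letting $K\to\infty$ gives:

$$
H[F_n|t_0]\to A_T:=H[\omega_{[0,T]}(B)|z].
$$

By Eq. (A4), every limit point of $h/\epsilon$ lies in $[A_T/T,(A_T+C)/T]$. Letting $T\to\infty$ shows that the limit (8) exists and equals $\lim h/\epsilon$.

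### 3. Excess entropy in a finite window

From now on, use the time ensemble. Let $P_n=(Y_{-n-1},\dots,Y_{-1})$. Time reversal gives $H[P_n]=H[F_n]$.

Take either $O=F_n$ and $J=[0,T]$, or $O=(P_n,F_n)$ and $J=[-T,T]$. Let $\mathsf p(O)$ be the probability of the observed value, and put $V=\alpha\,\mathsf p(O)/\epsilon$. We show that $\langle\log V\rangle\to\langle\log v_J\rangle$.

The time ensemble is obtained by starting a two-sided i.i.d. walk from the measure $dt_0/\alpha$ and restricting to $t_{-1}<0\le t_0$. Let primes denote such a walk, with fresh increments, started at $t_0'=t_0+\epsilon y$. Then:

$$
V=\int_{\mathbb R}{\Pr}'\big(O'=O,\ t'_{-1}<0\le t'_0\big)\,dy.
$$

The event $O'=O$ says that $y+w'$ and $w$ have the same pattern on $\Gamma$ within the window. For fixed $y$, the side condition has probability tending to one, because $t_0/\alpha$ has a limit in $(0,1)$. Bounded paths can disagree at only finitely many points of the window, and the limiting paths almost surely avoid all such points. The integrand therefore converges to the one defining $v_J$.

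Write $\|w\|$ for the supremum of $|w|$ over the window. By Lemma 1, $O'=O$ forces $|y|\le\|w\|+\|w'\|+C$. With (F1), this bounds the integrand by $\min\{1,C_T/(|y|-\|w\|-C)_+^2\}$. Dominated convergence gives $V\to v_J$. The same bound gives $V\le C_T(1+\|w\|)$, which controls the upper tail of $\log V$.

For the lower tail, restrict to $t_0\le\alpha e^{r/4}$ and $\|w\|\le K$. Given $\lfloor t_0/\epsilon\rfloor$, at most $C_T(K+1)$ bits remain undecided. So $O$ takes at most $2(\alpha/\epsilon)e^{r/4}e^{C_T(K+1)}$ values on this event. Choose $K=r/(4C_T)$. Then, for $r\ge1$:

$$
\Pr(V\le e^{-r})\le e^{-r/4}+C'_T\big(r^{-2}+e^{-r/2}\big).
$$

Thus $\log V$ is uniformly integrable. Since $H[O]=\log(\alpha/\epsilon)-\langle\log V\rangle$:

$$
I[P_n;F_n]-\log(\alpha/\epsilon)\to\big\langle\log v_{[-T,T]}-2\log v_{[0,T]}\big\rangle. \tag{C1}
$$

### 4. Removing the window

The Markov property gives $I[P;F|F_n]\le I[t_0;F|F_n]\le I[t_0;t_n|F_n]$. With the chain rule and time reversal:

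$$
0\le\mathbf E-I[P_n;F_n]\le2I[t_0;t_n|F_n]. \tag{C2}
$$

**Lemma 3.** $\displaystyle\lim_{T\to\infty}\limsup_{\sigma\to0}I[t_0;t_n|F_n]=0$.

*Proof.* We exchange pieces of two conditionally independent paths. This is a one-dimensional form of cluster swapping [18]. Constants in this proof do not depend on $T$.

Let $x_k=(t_k-k\alpha)/\epsilon$, and let $x'$ be a conditionally independent copy of $x$ given $F_n$. The two paths have the same unconditional law and the same symbols. Lemma 1, applied from spike $k$, gives $\langle|x_k-x'_k|\rangle\le C$ for $k\le n/2$.

Fix $K\ge1$ and $\theta\in(0,1]$, and put $l=\lfloor\theta/\epsilon\rfloor$. Take $N=\lfloor n/(2l)\rfloor$ consecutive blocks $[k,k+l]$, starting at zero. Call a block *good* if:

- $x$ stays within $K$ of $x_k$ on the block, and so do the two values $x'_k$ and $x'_{k+l}$;
- no point of $\Lambda_{\alpha,\sigma}$ with spike index in $(k,k+l]$ has height within $5K$ of $x_k$.

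The first condition fails with probability at most $C/K$. The second fails with probability at most $20K\theta$, since $t_k$ modulo $1$ has density at most $2$. Given $\beta>0$, choose $K$ large and then $\theta$ small so that these sum to at most $\beta$.

Let $g(u,v)$ be the transition density across a block, restricted to paths that produce the observed $Y_{k+1},\dots,Y_{k+l}$. By (F2), $g\le C/\sqrt\theta$.

On a good block, every path staying within $5K$ of $x_k$ produces those symbols. Suppose $u$ and $v$ are within $K$ of $x_k$. A path from $u$ to $v$ that leaves the strip must move more than $4K$ from $u$ in its first half, or be more than $4K$ from $v$ in its second half. Bound the probability of that excursion by (F1), and the density of the other half by (F2). With (F3), this gives:

$$
g(u,v)\ge\theta^{-1/2}\Big[(2\pi)^{-1/2}e^{-2K^2/\theta}-Ce^{-8K^2/\theta}\Big]-o(1).
$$

After decreasing $\theta$ if necessary, the right side is bounded away from zero.

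Now condition on $F_n$ and on the unordered pairs $\{x_k,x'_k\}$ at the block endpoints and at $k=n$. Only the signs $s_0,\dots,s_{N+1}$ of $x-x'$ at those times remain random. Their law is proportional to a product with one factor $g(u,v)g(u',v')$ per segment, and the $i$th factor depends only on $s_is_{i+1}$. Hence $s_0$ is a fair sign, and it and the products $s_is_{i+1}$ are independent.

Let $\rho_i$ be the conditional mean of $s_is_{i+1}$. On a good block, the bounds on $g$ give $|\rho_i|\le1-c_\beta$ for some $c_\beta>0$. Exchanging $x_n$ and $x'_n$ flips $s_{N+1}$. This changes the conditional law of $(s_0,s_{N+1})$ by $\prod_i|\rho_i|$ in total variation.

With probability at least $1-2\beta$, at least half the blocks are good. The total variation distance $d_{\rm TV}$ between the laws of $(F_n,x_0,x_n)$ and $(F_n,x_0,x'_n)$ therefore satisfies:

$$
d_{\rm TV}\le2\beta+(1-c_\beta)^{N/2}.
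$$

Since $N\ge T/(2\theta)-2$ and $\beta$ is arbitrary, $d_{\rm TV}$ vanishes in the stated double limit.

The log-likelihood ratio between these two laws is $\imath=\log(f_{(F_n,t_n)}/f_{F_n})$, and $\langle\imath\rangle=I[t_0;t_n|F_n]$. Lemma 2 gives $\langle\imath^2\rangle\le C$. For $u>0$ we have $\Pr(\imath>u)\le d_{\rm TV}/(1-e^{-u})$. By the Cauchy–Schwarz inequality:

$$
\langle\imath\rangle\le u+C\sqrt{d_{\rm TV}/(1-e^{-u})}.
$$

Take the double limit and then let $u\to0$. ∎

Equations (C1) and (C2), with Lemma 3, prove that the limit (9) exists and that the second convergence in Eq. (10) holds.

### 5. Continuity and Corollary 2

We use the equidistribution of expanding horocycles [19, Sec. 5]: if $\alpha$ has a fixed probability density, then $\Lambda_{\alpha,\sigma}$ converges in distribution, as $\sigma\to0$, to the invariant probability measure on unit-area lattices.

That measure has full support. So every lattice is a limit of lattices $\Lambda_{\alpha,\sigma}$ with $\alpha\in[1,2]$ and $\sigma\to0$. Gamma neurons realize these parameters, and hence $\mathcal H$ and $\mathcal E$ are defined everywhere.

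Suppose $\Lambda_j\to\Lambda$. For each $j$, choose a gamma neuron with $\sigma<1/j$ whose lattice and rescaled measures are within $1/j$ of $\Lambda_j$, $\mathcal H(\Lambda_j)$, and $\mathcal E(\Lambda_j)$. Applying Eq. (10) to this sequence proves continuity.

A primitive vector of $\Lambda$ in the open square $|x|,|y|<1$ is, up to sign, a limit of vectors $(q\epsilon,\pm\delta/\epsilon)$ of resonances. Theorem 1 then gives Eq. (11), which completes the proof of Theorem 2. ∎

Corollary 2(a) follows from the same equidistribution theorem, Eq. (10), and the extended continuous mapping theorem.

For (b), let $\bar\alpha$ be the algebraic conjugate of $\alpha$. The lattice of points

$$
\Big(\epsilon\,\frac{m-k\bar\alpha}{\alpha-\bar\alpha},\ \frac{m-k\alpha}\epsilon\Big)
$$

differs from $\Lambda_{\alpha,\sigma}$ by a shear of order $\epsilon^2$. It is periodic in $\log\epsilon$, because $\mathbb Z+\alpha\mathbb Z$ is preserved by some unit $u>1$ with $\bar u=1/u$. Its orbit is compact, so Theorem 2 gives the claim. ∎

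## Appendix D: Regularity of Model Neurons

A gamma density with $C_V\le1$ is log-concave, so its standardized density is at most $1$. Its standardized fourth moment is $3+6C_V^2\le9$.

Now consider an integrate-and-fire neuron $dV=\psi(V)\,dt+\gamma\,dB$ with fixed, finite reset $V_r$ and threshold $V_{\rm th}>V_r$. Assume that, on $(-\infty,V_{\rm th}]$, the drift $\psi$ is smooth and bounded below by a positive constant, and that $\psi'/\psi^2$ is bounded. This covers the three models of Ref. [4]:

- the perfect integrator, $\psi=b>0$;
- the leaky integrator, $\psi=b-V$ with $b>V_{\rm th}$;
- the quadratic integrator, $\psi=b+V^2$ with $b>0$.

Below, $\gamma$ is small, and constants depend on the model but not on $\gamma$.

Let $\mathcal T$ be the passage time from reset to threshold. Comparison with a constant drift gives $\|\mathcal T\|_4\le C$. Itô's formula for $u(v)=\int_v^{V_{\rm th}}dy/\psi(y)$ gives:

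$$
\mathcal T-u(V_r)=\gamma\int_0^{\mathcal T}u'(V)\,dB+\frac{\gamma^2}2\int_0^{\mathcal T}u''(V)\,dt.
$$

Both $u'$ and $u''$ are bounded. The Burkholder–Davis–Gundy inequality therefore yields $\|\mathcal T-\langle\mathcal T\rangle\|_4\le C\gamma$.

To bound the density, cut $[V_r,V_{\rm th}]$ into $\lceil\gamma^{-2}\rceil$ pieces of equal length $\lambda\asymp\gamma^2$. The passage times across the pieces are independent. Each passage begins with an exit from an interval of half-width $\lambda$ centered at its starting point.

Measure voltage in units of $\lambda$ and time in units of $\lambda^2/\gamma^2$. On that interval the noise then has unit strength, and the drift $\tilde\psi$ is bounded and satisfies $\tilde\psi^2+\tilde\psi'\ge0$. At exit, the Girsanov density relative to Brownian motion is:

$$
\exp\Big(\int_0^{\pm1}\tilde\psi(y)\,dy-\frac12\int(\tilde\psi^2+\tilde\psi')\,dt\Big)\le C.
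$$

The Brownian exit time has a bounded density, so the exit time through either side does too. Given the side, the rest of the passage time is independent of the exit time. In the original units, each passage time thus has density at most $C/\gamma^2$.

By (F2), $\mathcal T$ has density at most $C/\gamma$. This also forces its standard deviation to be at least $c\gamma$. Together with the fourth-moment bound, these estimates give $M$-regularity uniformly for small $\gamma$. A fixed refractory period changes only the mean. ∎

## References

[1] F. Rieke, D. Warland, R. de Ruyter van Steveninck, and W. Bialek, *Spikes: Exploring the Neural Code* (MIT Press, 1997).

[2] S. P. Strong, R. Koberle, R. de Ruyter van Steveninck, and W. Bialek, Entropy and information in neural spike trains, Phys. Rev. Lett. **80**, 197 (1998).

[3] K. T. Moortgat, C. H. Keller, T. H. Bullock, and T. J. Sejnowski, Submicrosecond pacemaker precision is behaviorally modulated: The gymnotiform electromotor pathway, Proc. Natl. Acad. Sci. USA **95**, 4684 (1998).

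[4] S. E. Marzen, M. R. DeWeese, and J. P. Crutchfield, Time resolution dependence of information measures for spiking neurons: Atoms, scaling, and universality, arXiv:1504.04756.

[5] S. E. Marzen and J. P. Crutchfield, Informational and causal architecture of discrete-time renewal processes, arXiv:1408.6876; Informational and causal architecture of continuous-time renewal and hidden semi-Markov processes, arXiv:1611.01099.

[6] M. Morse and G. A. Hedlund, Symbolic dynamics II: Sturmian trajectories, Amer. J. Math. **62**, 1 (1940).

[7] J. P. Crutchfield and D. P. Feldman, Regularities unseen, randomness observed: Levels of entropy convergence, Chaos **13**, 25 (2003).

[8] J. P. Crutchfield and N. H. Packard, Symbolic dynamics of noisy chaos, Physica D **7**, 201 (1983).

[9] D. Marco and D. L. Neuhoff, Entropy of highly correlated quantized data, IEEE Trans. Inf. Theory **56**, 2455 (2010).

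[10] M. Baudet, D. Lubicz, J. Micolod, and A. Tassiaux, On the security of oscillator-based random number generators, J. Cryptology **24**, 398 (2011).

[11] M.-J. O. Saarinen, On entropy and bit patterns of ring oscillator jitter, arXiv:2102.02196.

[12] O. Angel, Y. Peres, and D. B. Wilson, Card shuffling and Diophantine approximation, Ann. Appl. Probab. **18**, 1215 (2008).

[13] J. Marklof and A. Strömbergsson, The three gap theorem and the space of lattices, Amer. Math. Monthly **124**, 741 (2017).

[14] R. G. James, C. J. Ellison, and J. P. Crutchfield, Anatomy of a bit: Information in a time series observation, Chaos **21**, 037109 (2011).

[15] S. G. Bobkov and F. Götze, Berry–Esseen bounds in local limit theorems, arXiv:2407.20744.

[16] L. M. Abramov, The entropy of a derived automorphism, Dokl. Akad. Nauk SSSR **128**, 647 (1959).

[17] J. J. Birch, Approximations for the entropy for functions of Markov chains, Ann. Math. Statist. **33**, 930 (1962).

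[18] S. Sheffield, *Random Surfaces*, Astérisque **304** (2005).

[19] J. Marklof and A. Strömbergsson, The distribution of free path lengths in the periodic Lorentz gas and related lattice point problems, Ann. of Math. **172**, 1949 (2010).
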